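# A Short Proof of the Asymptotic Gaussianity of the Mutual Information of Separately-Correlated Rician MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taricco used the replica method to show that the mutual information of a separately-correlated Rician MIMO channel is asymptotically Gaussian, with explicit mean and variance. We give a short rigorous proof under his assumptions: complex Gaussian scattering, proportionally growing numbers of antennas, fixed SNR and Rice factor, and no dominant eigenmode in the receive or the effective transmit correlation. The spectral norm of the line-of-sight component need not be bounded. The scattering is switched on as a Brownian motion while the deterministic terms that replace it in the mean formula are switched off. Itô's formula then writes the mutual information exactly as the predicted mean, plus a martingale, plus a remainder. A single $2\times2$ integrating factor bounds the remainder, and its determinant gives the variance. With $n$ receive antennas, the errors in the mean and in the variance are $O(1/n)$.

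## I. Introduction

The outage probability of a multiple-input multiple-output (MIMO) link is determined by the distribution of its mutual information. For large arrays this distribution is commonly replaced by a Gaussian one. This paper justifies that replacement for the channel matrix
$$
H=\bar H+R^{1/2}H_wT^{1/2}. \tag{1}
$$
Here $\bar H$ is the line-of-sight (LOS) component, $R$ and $T$ are correlation matrices, and $H_w$ has independent standard complex Gaussian entries.

For Rayleigh fading ($\bar H=0$), Moustakas *et al.* [1] obtain the Gaussian limit by the replica method, and Hachem *et al.* [2] prove it by Gaussian integration by parts and the Poincaré–Nash inequality. Taricco [3] carries out the replica computation for (1). His main theorem [3, Sec. IV] asserts asymptotic Gaussianity with closed-form mean and variance. Its derivation depends on the unproved assumptions of the replica method.

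The established rigorous route combines two papers.

- Dumont *et al.* [4] prove that the mean formula has error $O(1/n)$, by analyzing the resolvent and integrating over the noise level.
- Hachem, Kharouf, Najim and Silverstein [5] prove the central limit theorem about the exact mean and identify the variance. They expose the columns one at a time and estimate quadratic and bilinear forms of the resulting resolvents. This is the closest earlier result. It also covers non-Gaussian entries, which we do not treat.

Both results assume that the normalized LOS matrix has bounded spectral norm, as does the extension to non-separable variance profiles by Zhang *et al.* [6]. The setting of [3] constrains only the Frobenius norm. For the all-ones LOS matrix used in its numerical examples, the normalized spectral norm grows like $\sqrt n$. The recent extensions [7], [8] concern channels without a LOS component.

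Our method adapts two known ideas.

- The first is to follow a resolvent along the characteristics of a matrix Brownian motion. It goes back to Pastur [9] and is developed by Huang and Landon [10] and by von Soosten and Warzel [11]. Cipolloni *et al.* [12] apply it to products of two resolvents, and Cipolloni and Landon [13] to log-determinants.
- The second is the stochastic-calculus treatment of free-energy fluctuations in spin glasses, due to Comets and Neveu [14] and extended by Tindel [15]. Our identity (21) is a pathwise analogue of Guerra's sum rule [16].

The contributions of this paper are the following.

- We prove the theorem of [3] under its own hypotheses. The mean, the variance and the Gaussian limit all come from one interpolation.
- We observe that the two quantities to be controlled obey the same linear $2\times2$ equation, up to small terms. The variance formula then becomes Liouville's formula for that equation.
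- The only resolvent estimate needed along the interpolation is $\sigma_{\max}(G)\le1$. There is no column removal, no estimate of bilinear forms, no perturbation analysis of the fixed-point equations, and no integration over the noise level.

### A. Notation and basic results

We write $X^*$ for the Hermitian transpose, $\|X\|$ for the Frobenius norm and $\sigma_{\max}(X)$ for the spectral norm, and we set $\mathrm j=\sqrt{-1}$. We use freely the inequalities $|\operatorname{Tr}(XY)|\le\|X\|\|Y\|$ and $\|XY\|,\|YX\|\le\sigma_{\max}(X)\|Y\|$.

For a random quantity, $O(a_n)$ denotes a deterministic bound, while $X=O_{L^p}(a_n)$ means $(\mathbb E\|X\|^p)^{1/p}=O(a_n)$. All bounds are uniform in the time $t\in[0,1]$.

Besides Itô's formula, Lévy's continuity theorem and Brouwer's fixed-point theorem, the proof uses two textbook facts.

1. *Exponential martingale* [17, Chs. IV and VIII]. Let $N$ be a real continuous local martingale with $N_0=0$ and quadratic variation $\langle N\rangle_1\le c^2$, where $c>0$ is deterministic. Then $\mathbb EN_t=0$, $\mathbb EN_t^2=\mathbb E\langle N\rangle_t$, and
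$$
\mathbb E\exp\big(\lambda N_t-\tfrac12\lambda^2\langle N\rangle_t\big)=1\qquad(\lambda\in\mathbb C). \tag{2}
$$
Taking $\lambda=\pm1/c$ and using $x^4\le24\cosh x$ gives $\mathbb EN_t^4\le40c^4$.

2. *Liouville's formula.* Let $\Gamma_t$ be a continuous square-matrix function with $\sigma_{\max}(\Gamma_t)\le c$. The solution of $\dot\Phi_t=\Phi_t\Gamma_t$, $\Phi_0=I$, satisfies
$$
\sigma_{\max}(\Phi_t^{\pm1})\le e^c,\qquad \det\Phi_1=\exp\int_0^1\operatorname{Tr}\Gamma_t\,dt. \tag{3}
$$

## II. MIMO channel model

The channel has $m$ transmit and $n$ receive antennas. Its output is $\mathbf y=H\mathbf x+\mathbf z$, where $\mathbf z$ is standard complex Gaussian noise and $H\in\mathbb C^{n\times m}$ is given by (1). The matrices $R$ and $T$ are Hermitian nonnegative definite and may be singular. All complex Gaussian variables are circularly symmetric. For a Gaussian input with covariance $Q$, the mutual information in nats is
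$$
\mathcal I=\ln\det(I_n+HQH^*).
$$

### A. Normalizations

As in [3], put $\tilde H=\bar HQ^{1/2}$ and $\tilde T=Q^{1/2}TQ^{1/2}$. The polar decomposition gives $T^{1/2}Q^{1/2}=U\tilde T^{1/2}$ with $U$ unitary, and $H_wU$ has the law of $H_w$. Hence
$$
HQ^{1/2}\ \text{ has the law of }\ \tilde H+R^{1/2}H_w\tilde T^{1/2}. \tag{4}
$$

### B. Asymptotic setting

Fix an antenna ratio $\kappa>0$, a Rice factor $K\ge0$ and an SNR $\rho>0$. Let $n\to\infty$ with $m=\lceil\kappa n\rceil$ and
$$
\operatorname{Tr}T=m,\qquad \operatorname{Tr}R=n,\qquad \operatorname{Tr}\tilde T=\frac{\rho}{K+1},\qquad \|\tilde H\|^2=\frac{K\rho}{K+1}\,n. \tag{5}
$$
The absence of dominant eigenmodes is the condition
$$
\sigma_{\max}(R)=O(1),\qquad \sigma_{\max}(\tilde T)=O(1/n). \tag{6}
$$
By (5), these bounds are equivalent to the $\Theta(1)$ and $\Theta(1/n)$ conditions of [3]. They are unchanged if $\tilde T$ is replaced by $T^{1/2}QT^{1/2}$, which has the same eigenvalues. We assume (5) and (6) throughout.

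## III. Channel mutual information and Brownian interpolation

### A. The mean and variance formulas

For $w,z\ge0$ and $X\in\mathbb C^{n\times m}$, consider the block matrix of [3]:
$$
L(w,z;X)=\begin{pmatrix}I_n+wR&X\\-X^*&I_m+z\tilde T\end{pmatrix}. \tag{7}
$$
Its Hermitian part is at least $I$, so $\|Lv\|\|v\|\ge\operatorname{Re}(v^*Lv)\ge\|v\|^2$ for every vector $v$. Thus $L$ is invertible and, whatever $X$ is,
$$
\sigma_{\max}(L^{-1})\le1. \tag{8}
$$
Schur complements show that $\det L>0$, that $\det L(0,0;X)=\det(I_n+XX^*)$, and that
$$
L^{-1}=\begin{pmatrix}A&B\\-B^*&D\end{pmatrix},\qquad
\begin{aligned}
A&=[I_n+wR+X(I_m+z\tilde T)^{-1}X^*]^{-1},\\
D&=[I_m+z\tilde T+X^*(I_n+wR)^{-1}X]^{-1},\\
B&=-(I_n+wR)^{-1}XD.
\end{aligned} \tag{9}
$$

For $X=\tilde H$, the equations
$$
w=\operatorname{Tr}(D\tilde T),\qquad z=\operatorname{Tr}(AR) \tag{10}
$$
have exactly one nonnegative solution $(\check w,\check z)$; see Appendix A. With $A,B,D$ evaluated at this solution, set
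$$
\alpha=\operatorname{Tr}[(AR)^2],\qquad \beta=\operatorname{Tr}[(D\tilde T)^2],\qquad \gamma=1-\operatorname{Tr}(B\tilde TB^*R). \tag{11}
$$
The formulas of [3] are
$$
\mu_I=\ln\det L(\check w,\check z;\tilde H)-\check w\check z,\qquad \sigma_I^2=-\ln(\gamma^2-\alpha\beta). \tag{12}
$$
Appendix B shows that $\sigma_I^2$ is well defined and bounded away from zero.

### B. The interpolation

Let $Z_t$ be an $n\times m$ matrix of independent complex Brownian motions, normalized so that $Z_1$ has the law of $H_w$. For $0\le t\le1$, define
$$
H_t=\tilde H+R^{1/2}Z_t\tilde T^{1/2},\qquad L_t=L\big((1-t)\check w,(1-t)\check z;H_t\big),\qquad G_t=L_t^{-1}. \tag{13}
$$
Then $L_0$ is the matrix in (12), and by (4) we may take $\mathcal I=\ln\det L_1$. We often omit the index $t$.

We balance the two correlation matrices with the scaling used in [3]:
$$
P_1=\frac1{\sqrt n}\begin{pmatrix}R&0\\0&0\end{pmatrix},\quad
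P_2=\sqrt n\begin{pmatrix}0&0\\0&\tilde T\end{pmatrix},\qquad
\sigma_{\max}(P_a)=O(n^{-1/2}),\quad \|P_a\|=O(1). \tag{14}
$$
For $a,b\in\{1,2\}$, we follow the real quantities
$$
q_a(t)=\operatorname{Tr}(G_tP_a),\qquad e_a(t)=q_a(t)-q_a(0),\qquad s_{ab}(t)=\operatorname{Tr}(G_tP_aG_tP_b).
$$
Equations (10) say that $q_1(0)=\check z/\sqrt n$ and $q_2(0)=\check w\sqrt n$. Therefore
$$
dL=dW-[q_2(0)P_1+q_1(0)P_2]\,dt,\qquad W_t=\begin{pmatrix}0&H_t\\-H_t^*&0\end{pmatrix}. \tag{15}
$$

Let $e=(e_1,e_2)^{\mathsf T}$, let $S$ be the symmetric matrix $(s_{ab})$, and put
$$
\Gamma=SJ,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
By (8) and (14), $S$ and $\Gamma$ are $O(1)$. By (9) and (11),
$$
I_2+\Gamma_0=\begin{pmatrix}\gamma&\alpha/n\\ n\beta&\gamma\end{pmatrix},\qquad \det(I_2+\Gamma_0)=e^{-\sigma_I^2}. \tag{16}
$$

We need two Itô multiplication rules for $W$. Let $X$ be a square matrix of order $n+m$ with blocks $X_{ab}$. From $dZ_{ij}\,d\bar Z_{kl}=\delta_{ik}\delta_{jl}\,dt$ and $dZ_{ij}\,dZ_{kl}=0$ we get
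$$
dH\,X_{22}\,dH^*=\operatorname{Tr}(X_{22}\tilde T)R\,dt,\qquad dH^*X_{11}\,dH=\operatorname{Tr}(X_{11}R)\tilde T\,dt,
$$
while products containing $dH$ twice or $dH^*$ twice vanish. This gives the first rule:
$$
dW\,X\,dW=-[\operatorname{Tr}(XP_2)P_1+\operatorname{Tr}(XP_1)P_2]\,dt. \tag{17}
$$
Next,
$$
\operatorname{Tr}(X\,dW)=\operatorname{Tr}(\tilde T^{1/2}X_{21}R^{1/2}\,dZ)-\operatorname{Tr}(R^{1/2}X_{12}\tilde T^{1/2}\,dZ^*).
$$
Hence the quadratic variations of its real and imaginary parts add up to
$$
|\operatorname{Tr}(X\,dW)|^2=\big(\|\tilde T^{1/2}X_{21}R^{1/2}\|^2+\|R^{1/2}X_{12}\tilde T^{1/2}\|^2\big)\,dt. \tag{18}
$$
By (6), the right side is $O(1/n)\|X\|^2dt$. So if $X_t$ is continuous and adapted, the fourth-moment bound following (2) gives
$$
\|X_t\|=O(a_n)\quad\Longrightarrow\quad\int_0^t\operatorname{Tr}(X\,dW)=O_{L^4}(a_nn^{-1/2}). \tag{19}
$$

### C. Derivation of an exact identity

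Let $M_t=\int_0^t\operatorname{Tr}(G\,dW)$. By (9), the blocks of $G$ satisfy $G_{21}=-G_{12}^*$. It follows that $M$ is real and that $s_{12}=-\|R^{1/2}G_{12}\tilde T^{1/2}\|^2$. Then (18) gives
$$
V:=\langle M\rangle_1=-2\int_0^1s_{12}\,dt=-\int_0^1\operatorname{Tr}\Gamma\,dt=O(1). \tag{20}
$$

Itô's formula, with (15) and (17), yields
$$
\begin{aligned}
d\ln\det L&=\operatorname{Tr}(G\,dL)-\tfrac12\operatorname{Tr}(G\,dW\,G\,dW)\\
&=dM+[-q_2(0)q_1-q_1(0)q_2+q_1q_2]\,dt\\
&=dM+(e_1e_2-\check w\check z)\,dt.
\end{aligned}
$$
Integrating from $0$ to $1$ and using (12), we obtain
$$
\boxed{\ \mathcal I=\mu_I+M_1+Y,\qquad Y=\int_0^1e_1e_2\,dt.\ } \tag{21}
$$
It remains to show that $Y$ is small and that $V$ is close to $\sigma_I^2$.

### D. The integrating factor

Itô's formula for the inverse reads $dG=-G\,dL\,G+G\,dW\,G\,dW\,G$. By (15) and (17), this is
$$
dG=-G\,(dW+F\,dt)\,G,\qquad F=e_2P_1+e_1P_2. \tag{22}
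$$
Take the trace against $P_a$. Since $\operatorname{Tr}(GFGP_a)=s_{a1}e_2+s_{a2}e_1=(\Gamma e)_a$, we get
$$
de_a=-(\Gamma e)_a\,dt-\operatorname{Tr}(GP_aG\,dW). \tag{23}
$$

Now apply the product rule to $s_{ab}$. By (17) with $X=GP_aG$, the second-order term is
$$
\operatorname{Tr}(dG\,P_a\,dG\,P_b)=\operatorname{Tr}\big(G\,dW\,(GP_aG)\,dW\,GP_b\big)=-(s_{a2}s_{1b}+s_{a1}s_{2b})\,dt.
$$
The last bracket equals $(\Gamma S)_{ab}$. Adding the two first-order terms from (22) gives
$$
ds_{ab}=-(\Gamma S)_{ab}\,dt-\operatorname{Tr}\big[U_{ab}(dW+F\,dt)\big],\qquad U_{ab}=GP_aGP_bG+GP_bGP_aG. \tag{24}
$$
By (8) and (14),
$$
\|GP_aG\|=O(1),\qquad \|U_{ab}\|=O(n^{-1/2}),\qquad \|F\|\le O(1)\,\|e\|.
$$

Equations (23) and (24) have the same leading drift, so one integrating factor removes it from both. Define $\Phi$ pathwise by
$$
\dot\Phi=\Phi\Gamma,\qquad \Phi_0=I_2.
$$
This process is adapted and continuously differentiable, and $\Phi^{\pm1}=O(1)$ by (3). The product rule gives
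$$
d(\Phi e)_a=-\sum_{k=1}^2\Phi_{ak}\operatorname{Tr}(GP_kG\,dW),\qquad
d(\Phi S)_{ab}=-\sum_{k=1}^2\Phi_{ak}\operatorname{Tr}\big[U_{kb}(dW+F\,dt)\big].
$$

*The remainder.* Since $e(0)=0$, the first equation and (19) give $\Phi e=O_{L^4}(n^{-1/2})$. Multiplying by $\Phi^{-1}$, and then using the Minkowski and Cauchy–Schwarz inequalities in (21), we find
$$
e=O_{L^4}(n^{-1/2}),\qquad Y=O_{L^2}(1/n). \tag{25}
$$

*The variance.* Integrate the second equation. Its $dW$ term is $O_{L^4}(1/n)$ by (19). Its $dt$ term is $O_{L^4}(1/n)$ by (25) and $|\operatorname{Tr}(U_{kb}F)|\le\|U_{kb}\|\|F\|$. Thus $\Phi_tS_t=S_0+O_{L^4}(1/n)$. But $\dot\Phi=\Phi SJ$, so $\Phi$ moves at nearly constant velocity:
$$
\dot\Phi_t=\Gamma_0+O_{L^4}(1/n),\qquad\text{and hence}\qquad \Phi_1=I_2+\Gamma_0+O_{L^4}(1/n).
$$
Both $\Phi_1$ and $I_2+\Gamma_0$ are $O(1)$, and the determinant is Lipschitz on bounded sets. By (3) and (20), $\det\Phi_1=e^{-V}$. Comparing with (16),
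$$
e^{-V}=e^{-\sigma_I^2}+O_{L^4}(1/n).
$$
By (20), $0\le V\le c$ for a constant $c$. Taking expectations shows that $e^{-\sigma_I^2}\ge e^{-c}/2$ for large $n$. The logarithm is Lipschitz on $[e^{-c}/2,\infty)$, so
$$
\sigma_I^2=O(1),\qquad V=\sigma_I^2+O_{L^4}(1/n). \tag{26}
$$

## IV. Asymptotic Gaussianity

Since $\mu_I$ and $\sigma_I$ depend on $n$, convergence in distribution is stated for the standardized mutual information.

**Theorem IV.1.** *Consider the channel (1) in the asymptotic setting of Section II-B, so that (5) and (6) hold, and define $\mu_I,\sigma_I^2$ by (12). Then $\sigma_I^2=\Theta(1)$ and*
$$
\mathbb E\,\mathcal I=\mu_I+O(1/n),\qquad \operatorname{Var}\mathcal I=\sigma_I^2+O(1/n). \tag{27}
$$
*Uniformly for $u$ in any bounded real interval,*
$$
\mathbb E\,e^{\mathrm ju(\mathcal I-\mu_I)}=e^{-u^2\sigma_I^2/2}+O(1/n). \tag{28}
$$
*In particular, $(\mathcal I-\mu_I)/\sigma_I$ converges in distribution to $\mathcal N(0,1)$.*

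*Proof.* We have $\mathbb EM_1=0$ and, by (26), $\mathbb EM_1^2=\mathbb EV=\sigma_I^2+O(1/n)=O(1)$. Together with (21), (25) and the Cauchy–Schwarz inequality, this proves (27).

By (2), $\mathbb E\exp(\mathrm juM_1+u^2V/2)=1$. Therefore
$$
\begin{aligned}
\big|\mathbb E\,e^{\mathrm ju(\mathcal I-\mu_I)}-e^{-u^2\sigma_I^2/2}\big|
&=\Big|\mathbb E\Big[e^{\mathrm juM_1}\big(e^{\mathrm juY}-e^{u^2(V-\sigma_I^2)/2}\big)\Big]\Big|\\
&\le|u|\,\mathbb E|Y|+\mathbb E\big|e^{u^2(V-\sigma_I^2)/2}-1\big|.
\end{aligned}
$$
As $u$, $V$ and $\sigma_I^2$ are bounded, both terms are $O(1/n)$ by (25) and (26). This proves (28).

Finally, $\sigma_I^2$ is bounded above by (26) and away from zero by Appendix B. We may thus take $u=v/\sigma_I$ in (28), for any fixed real $v$, and apply Lévy's continuity theorem. ∎

**Remark IV.1.** The constraint on $\|\tilde H\|$ in (5) is used only for the lower bound on $\sigma_I^2$. Estimates (27) and (28) hold for arbitrary LOS matrices, with constants independent of $\tilde H$.

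**Remark IV.2.** The argument of [3] is phrased in terms of the cumulant generating function. That form of the result also holds: for each fixed real $\nu$,
$$
\ln\mathbb E\,e^{-\nu\mathcal I}=-\nu\mu_I+\tfrac12\nu^2\sigma_I^2+o(1).
$$
Indeed, the gradient of $\mathcal I$ with respect to $Z_1$ has norm $2|s_{12}(1)|^{1/2}=O(1)$. An $\ell$-Lipschitz function $f$ of a standard real Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$ for real $\lambda$ [18, Ch. 5]. With (27), this bounds $e^{-\nu(\mathcal I-\mu_I)}$ in $L^2$, so these variables are uniformly integrable. It now suffices to apply the theorem along subsequences on which $\sigma_I$ converges.

## V. Analytic example: the uncorrelated channel with a rank-one LOS

Let $m=n$, $R=T=I_n$ and $Q=(p/n)I_n$, where $p=\rho/(K+1)$ and $K>0$. Let every entry of $\bar H$ equal $\sqrt K$. Then (5) and (6) hold, while $\sigma_{\max}(\tilde H)^2=Kpn$ is unbounded.

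With $z=nw/p$, both equations (10) become
$$
w=\frac pn\left[\frac{n-1}{1+w}+\frac{1+w}{(1+w)^2+Kpn}\right].
$$
This equation has a positive root, which is $\check w$ by uniqueness. Hence $\check w=w_0+O(1/n)$, where $w_0>0$ solves $w_0(1+w_0)=p$. It follows that $\gamma=1+O(1/n)$, $\alpha=n(1+w_0)^{-2}+O(1)$ and $\beta=p^2\alpha/n^2$. Since $2\ln(1+w)-w^2/p$ is stationary at $w_0$, formulas (12) give
$$
\begin{aligned}
\mu_I&=n\Big[2\ln(1+w_0)-\frac{w_0^2}{p}\Big]+\ln\Big[1+\frac{Kpn}{(1+w_0)^2}\Big]+O(1/n),\\
\sigma_I^2&=\ln\frac{(1+w_0)^2}{1+2w_0}+O(1/n).
\end{aligned}
$$
Compared with the scattered channel alone, the LOS path adds $\ln n+O(1)$ to the mean and leaves the limiting variance unchanged.

## VI. Conclusions

Under the assumptions of [3], the replica formulas for the separately-correlated Rician channel follow from one Brownian interpolation. The fixed-point equations cancel the drift of the resolvent at the initial time. The mean is the deterministic part of the exact identity (21), and $e^{-\sigma_I^2}$ is asymptotically the determinant of a $2\times2$ integrating factor. The LOS matrix sits in the skew-Hermitian part of (7), where it cannot affect the bound (8). This is why no bound on its spectral norm is needed.

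## Appendix

### A. Existence and uniqueness of the solution of (10)

*Existence.* By (9), $0<A\le I_n$ and $0<D\le I_m$. The right sides of (10) therefore map the rectangle $[0,\operatorname{Tr}\tilde T]\times[0,\operatorname{Tr}R]$ continuously into itself, and Brouwer's theorem gives a solution. Every nonnegative solution lies in this rectangle, and is strictly positive because $R,\tilde T\ne0$.

*Uniqueness.* We use a Cauchy–Schwarz argument that is standard for such equations (compare [19]). Write $\hat R=\operatorname{diag}(R,0)$ and $\hat T=\operatorname{diag}(0,\tilde T)$. For a solution $(w,z)$, put
$$
L=L(w,z;\tilde H),\qquad G=L^{-1},\qquad \Lambda=w\hat R+z\hat T.
$$
Then $z=\operatorname{Tr}(G\hat R)$ and $w=\operatorname{Tr}(G\hat T)$. Since $L+L^*=2(I+\Lambda)$,
$$
\tfrac12(G+G^*)=G(I+\Lambda)G^*=G^*(I+\Lambda)G.
$$
Take the trace against $\hat R$ and drop the strictly positive contribution of $I$:
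$$
\operatorname{Tr}(G\Lambda G^*\hat R)<z,\qquad \operatorname{Tr}(G^*\Lambda G\hat R)<z. \tag{29}
$$
The same inequalities hold with $(\hat T,w)$ in place of $(\hat R,z)$.

Suppose that $(w',z')$ is a different solution, with matrices $G'$ and $\Lambda'$. Set
$$
\Xi=\operatorname{diag}\Big(\frac{w'-w}{\sqrt{ww'}}\,I_n,\ \frac{z'-z}{\sqrt{zz'}}\,I_m\Big),\qquad \theta=\sigma_{\max}(\Xi)>0.
$$
Then $G-G'=G(\Lambda'-\Lambda)G'=G\Lambda^{1/2}\,\Xi\,(\Lambda')^{1/2}G'$. By (29),
$$
|z-z'|\le\theta\,\|\hat R^{1/2}G\Lambda^{1/2}\|\,\|(\Lambda')^{1/2}G'\hat R^{1/2}\|<\theta\sqrt{zz'}.
$$
In the same way, $|w-w'|<\theta\sqrt{ww'}$. Together these say that $\theta<\theta$, a contradiction. ∎

### B. Proof that $\sigma_I^2$ is well defined and bounded away from zero

At $(\check w,\check z)$, the first inequality in (29) and its counterpart for $\hat T$ read
$$
\check w\alpha+\check z(1-\gamma)<\check z,\qquad \check z\beta+\check w(1-\gamma)<\check w.
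$$
Thus $\check z\gamma>\check w\alpha$ and $\check w\gamma>\check z\beta$, two inequalities that also appear in [3]. They give $\gamma>0$ and $\gamma^2>\alpha\beta$, so $\sigma_I^2$ is well defined.

By (11), $\gamma\le1$. The Cauchy–Schwarz inequality gives $\alpha=\|R^{1/2}AR^{1/2}\|^2\ge\check z^2/n$, and likewise $\beta\ge\check w^2/m$. Hence
$$
\sigma_I^2\ge-\ln(1-\alpha\beta)\ge\alpha\beta\ge\frac{(\check w\check z)^2}{nm}. \tag{30}
$$

To bound $\check w$ and $\check z$ from below, use Cauchy–Schwarz once more:
$$
(\operatorname{Tr}R)^2\le\operatorname{Tr}(AR)\operatorname{Tr}(A^{-1}R)\le\check z\,\sigma_{\max}(R)\operatorname{Tr}(A^{-1}).
$$
Similarly, $(\operatorname{Tr}\tilde T)^2\le\check w\,\sigma_{\max}(\tilde T)\operatorname{Tr}(D^{-1})$. By (9), (5) and the bounds $\check w\le\operatorname{Tr}\tilde T$, $\check z\le\operatorname{Tr}R$, both $\operatorname{Tr}(A^{-1})$ and $\operatorname{Tr}(D^{-1})$ are at most
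$$
n+m+\operatorname{Tr}R\,\operatorname{Tr}\tilde T+\|\tilde H\|^2=n+m+\rho n=O(n).
$$
Now (5) and (6) give $\check z\ge cn$ and $\check w\ge c$ for some constant $c>0$. By (30), $\sigma_I^2\ge c^4n/m$, which is bounded away from zero. ∎
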